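# Sharp Safeguards for the Optimal Choices in a Modified PRP-CG Type Derivative-Free Algorithm for Symmetric Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sabi'u, Muangchoo, Shah, Abubakar and Jolaoso proposed a derivative-free Polak–Ribière–Polyak (PRP) algorithm for symmetric equations with two optimal choices of a parameter $\eta_k$, and stated a global convergence theorem for it. We show that the theorem is false for the second choice. With the published constants, in every dimension, there is a smooth strongly monotone symmetric system on which the iterates converge to a nonstationary point from an open set of starting points. We then determine how far truncation can repair the method. Let $p_k$ be the approximate gradient and $h_k$ the search direction, and let $0\le\lambda\le\infty$ and $0\le\Lambda<\infty$. Truncating the second choice to $[-\lambda,\Lambda]$ restores the theorem, for all admissible line search constants, if and only if $\lambda=\Lambda=0$. Truncating it to $[-\lambda,\Lambda]\,\|p_k\|/\|h_k\|$ restores it if and only if $\lambda\le1$. In that range, convergence holds for every rule for selecting $\eta_k$.

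**Keywords:** symmetric systems; conjugate gradient method; approximate gradient; counterexample; sharp threshold

**MSC:** 90C30; 65H10

## 1. Introduction

We study the system
$$G(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$
where $G$ is continuously differentiable and has a symmetric Jacobian $J$. The merit function $g=\frac12\|G\|^2$ has gradient $JG$. Li and Fukushima [2] approximated this gradient by a single difference quotient $p_k$, and introduced a line search that does not need descent directions. These tools lead to conjugate gradient (CG) iterations
$$x_{k+1}=x_k+t_kh_k,\qquad h_0=-p_0,\qquad h_{k+1}=-p_{k+1}+\beta_kh_k.\tag{2}$$

Write $s_k=t_kh_k$ and $y_k=p_{k+1}-p_k$. The extended PRP parameter of Babaie-Kafaki and Ghanbari [3] is $\beta_k=\beta_k(\eta_k)$, where
$$\beta_k(\eta)=\frac{p_{k+1}^Ty_k-\eta\,p_{k+1}^Th_k}{\|p_k\|^2}.\tag{3}$$
For $\eta_k=0$, convergence under a non-descent line search was proved by Zhou [4] for minimization and by Zhou and Shen [5] for (1). Sabi'u et al. [1] derived two adaptive choices of $\eta_k$. Their Theorem 1 asserts
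$$\liminf_{k\to\infty}\|\nabla g(x_k)\|=0\tag{4}$$
for an algorithm that permits either choice, but the proof treats only the first. The second choice, which needs the fewest iterations in their experiments, is capped at $1$ for the stated purpose of obtaining convergence.

We ask which ranges of $\eta_k$ actually support (4). The classical model for such a question is the theorem of Gilbert and Nocedal [6] on all parameters dominated by the Fletcher–Reeves parameter. Counterexamples for CG and quasi-Newton methods include those of Powell [7], Mascarenhas [8], Diao [9] and Liu et al. [10]. They concern exact or Wolfe line searches. They do not settle the present question, because the Li–Fukushima search makes even the unmodified PRP method converge.

Our results are as follows.

* Under the assumptions of [1], every rule with $-1\le\eta_k\|h_k\|/\|p_k\|\le\Lambda$ gives (4) (Theorem 1). The argument in [1] needs $\beta_k\to0$ along a nonconvergent run. Here the hypothesis allows $|\beta_k|>1$.
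* The second choice stalls on the first test problem of [1], and on a symmetric system with the same iterates, from explicit starting points (Theorem 2).
* The constant $-1$ is sharp. For line search tolerances that decay at most geometrically, any smaller constant permits failure on a strongly monotone system. The failure persists under perturbation of the system and the starting point (Theorem 3).
* Truncation to $[0,\Lambda]$ also fails, for specially chosen tolerances, however small $\Lambda>0$ is (Theorem 4).

Two techniques are borrowed. Theorem 1 ends with a recursion in products of $\beta_k^2$, in the manner of Dai et al. [11]. Theorem 4 prescribes the iterates first and interpolates afterwards, as is usual in counterexamples such as [7,10].

Section 2 states the algorithm and the safeguards. Section 3 proves convergence, Section 4 gives the counterexamples, and Section 5 concludes. All statements refer to exact arithmetic.

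## 2. Modified PRP CG-Type Algorithm with Safeguarded Choices

Constants $\zeta_1,\zeta_2,t_{-1}>0$ and $a\in(0,1)$, together with a positive summable sequence $\{\phi_k\}$, are called *admissible*. With $G_k=G(x_k)$, the approximate gradient is
$$p_k=\frac{G(x_k+t_{k-1}G_k)-G_k}{t_{k-1}}.\tag{5}$$
The step size $t_k$ is the largest $t\in\{1,a,a^2,\dots\}$ satisfying
$$g(x_k+th_k)-g(x_k)\le-\zeta_1t^2\|G_k\|^2-\zeta_2t^2\|h_k\|^2+\phi_kg(x_k).\tag{6}$$

We resolve two notational inconsistencies in [1]. First, the quotient (5) is printed there with $t_k$, which is not yet available when $p_k$ is needed. We use the previous step size, as in [2]. Second, the PRP denominator is sometimes printed without its square. We follow Equations (26) and (33) of [1]. In our notation, the published constants are
$$\zeta_1=\zeta_2=10^{-4},\quad a=0.4,\quad t_{-1}=0.01,\quad\phi_k=(10^4+k)^{-2}.\tag{7}$$

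### 2.1. The Two Optimal Choices

The first choice is $\eta_k^{1*}=h_k^Ty_k/\|h_k\|^2$. The second comes from matching the Newton direction. It is $\eta_k^{2*}=\min\{1,\eta_k^N\}$, where
$$\eta_k^N=\frac{(s_k-y_k)^Tp_{k+1}\,\|p_k\|^2}{(p_{k+1}^Th_k)(y_k^Th_k)}+\frac{p_{k+1}^Ty_k}{p_{k+1}^Th_k}.\tag{8}$$
Substituting (8) into (3) gives Perry's parameter [12]:
$$\beta_k(\eta_k^N)=\frac{p_{k+1}^T(y_k-s_k)}{y_k^Th_k}.\tag{9}$$

### 2.2. The Safeguards

Let $0\le\lambda\le\infty$ and $0\le\Lambda<\infty$.

* The *absolute safeguard* $\mathrm A(\lambda,\Lambda)$ takes $\eta_k$ to be the projection of $\eta_k^N$ onto $[-\lambda,\Lambda]$.
* The *relative safeguard* $\mathrm R(\lambda,\Lambda)$ projects $\eta_k^N$ onto $[-\lambda,\Lambda]\,\|p_k\|/\|h_k\|$.

Thus $\eta_k^{2*}$ is $\mathrm A(\infty,1)$, and the unmodified PRP method is $\mathrm A(0,0)$.

**Algorithm 1.**

* **Step 0.** Choose $x_0$ and admissible constants. Set $h_0=-p_0$ and $k=0$.
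* **Step 1.** Stop if $G_k=0$.
* **Step 2.** Find $t_k$ from (6) and set $x_{k+1}=x_k+t_kh_k$.
* **Step 3.** Compute $p_{k+1}$, select $\eta_k$, and compute $h_{k+1}$ from (2) and (3).
* **Step 4.** Increase $k$ by one and return to Step 1.

If $p_k=0$ or $h_k=0$, we put $\beta_k=0$. If a denominator in (8) vanishes, we put $\eta_k^N=0$. Neither event occurs in our examples. A run that stops is regarded as satisfying (4).

## 3. Global Convergence

Let $\phi=\sum_k\phi_k$ and $\Psi=\{x:g(x)\le e^\phi g(x_0)\}$. The following lemma is standard [1,2].

**Lemma 1.** *All iterates lie in $\Psi$, and $\sum_k(t_k^2\|G_k\|^2+\|s_k\|^2)<\infty$.*

**Proof.** By (6), $g(x_{k+1})\le(1+\phi_k)g(x_k)$, which gives the first claim. Summing (6) gives the second. □

We use the hypotheses of [1].

**Assumption 1.** *The set $\Psi$ is bounded, and the symmetric Jacobian $J$ is Lipschitz continuous in a neighbourhood of $\Psi$.*

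**Theorem 1.** *Let Assumption 1 hold. Suppose that, for some $0\le\Lambda<\infty$ and all $k$,*
$$-\|p_k\|-\Lambda\|y_k\|\le\eta_k\|h_k\|\le\Lambda(\|p_k\|+\|y_k\|).\tag{10}$$
*Then Algorithm 1 satisfies (4). In particular, (4) holds for $\eta_k^{1*}$, for $\mathrm A(0,0)$, and for $\mathrm R(\lambda,\Lambda)$ with $\lambda\le1$.*

**Proof.** Suppose that $\|\nabla g(x_k)\|\ge2\alpha>0$ for all large $k$. Throughout the proof, $k$ is large and $C$ denotes constants independent of $k$.

Since $J$ is bounded on $\Psi$, the norms $\|G_k\|$ are bounded away from zero. By Lemma 1, the sequence $\delta_k=t_{k-1}+t_k+\|s_k\|$ is square summable. The symmetry and Lipschitz continuity of $J$ give
$$\|p_k-\nabla g(x_k)\|\le Ct_{k-1},\qquad\|y_k\|\le C\delta_k,\qquad\alpha\le\|p_k\|\le C.$$
The trial step $t_k/a$ violates (6). Taylor's formula therefore gives $\nabla g(x_k)^Th_k\ge-Ct_k(1+\|h_k\|^2)$, and hence
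$$p_k^Th_k\ge-C\delta_k(1+\|h_k\|).\tag{11}$$

Let $c_k$ be the cosine of the angle between $p_k$ and $h_k$, with $c_k=0$ if $h_k=0$. By (3) and (10), there is $\theta_k\in[-1,\Lambda]$ such that
$$\beta_k=-\theta_kc_k+O(\delta_k).\tag{12}$$
It follows that $\|h_{k+1}\|\le C(1+\|h_k\|)$ and
$$p_{k+1}^Th_{k+1}=-\|p_{k+1}\|^2-\theta_kc_k^2\|p_k\|\|h_k\|+O(\delta_k)\|h_k\|.$$
Applying (11) at index $k+1$, we obtain
$$\alpha^2+\theta_kc_k^2\|p_k\|\|h_k\|\le o(1)(1+\|h_k\|).$$

This inequality shows first that $\|h_k\|$ is bounded away from zero, and then that $\theta_k^+c_k^2\to0$, where $\theta_k^+=\max\{\theta_k,0\}$. Since $(\theta_k^+c_k)^2\le\Lambda\theta_k^+c_k^2$, we have $\theta_k^+c_k\to0$. Together with $\theta_k\ge-1$ and (11), this yields
$$|\theta_kc_k|\le\max\{\tfrac12,|c_k|\},\qquad c_k\ge-C\delta_k.\tag{13}$$

CASE I: $c_k<1/2$. By (12) and (13), $|\beta_k|\le2/3$. Put $\gamma_k=2/3$.

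CASE II: $c_k\ge1/2$. Then
$$g(x_{k+1})-g(x_k)=p_k^Ts_k+O(\delta_k)\|s_k\|\ge\alpha\|s_k\|/4.$$
By (6), $\|s_k\|\le C\phi_k$, and so $t_k\le C\phi_k$. Hence, for a fixed constant $C_1$,
$$|\beta_k|\le1+C\delta_k\le(1+C_1\phi_k)(1+C_1t_{k-1}).$$
Put $\gamma_k=1+C_1\phi_k$.

In both cases,
$$|\beta_k|\le\gamma_k(1+C_1t_{k-1}),\qquad\gamma_k(1+C_1t_k)\le1+C\phi_k.\tag{14}$$
By (2), (13) and Young's inequality,
$$\beta_k^2\|h_k\|^2=\|h_{k+1}+p_{k+1}\|^2\ge(1-C\delta_{k+1}^2)\|h_{k+1}\|^2+\alpha^2/2.$$
Thus, from some index $K$ on,
$$\|h_{k+1}\|^2\le M_k\|h_k\|^2-\frac{\alpha^2}2,\qquad M_k=\frac{\gamma_k^2(1+C_1t_{k-1})^2}{1-C\delta_{k+1}^2}.$$
The products $\Pi_k=M_K\cdots M_k$ are bounded by a constant $\Pi$, by (14) and the summability of $\phi_k$ and $\delta_k^2$. Dividing by $\Pi_k$ and summing gives
$$0\le\frac{\|h_{k+1}\|^2}{\Pi_k}\le\|h_K\|^2-\frac{(k-K+1)\alpha^2}{2\Pi}.$$
This is impossible for large $k$.

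The safeguards named in the theorem satisfy (10) by definition. The first choice satisfies it because $|\eta_k^{1*}|\|h_k\|\le\|y_k\|$. □

## 4. Counterexamples

### 4.1. Failure on a Published Test Problem

Let $\mathbf 1=(1,\dots,1)^T$, and denote coordinates by superscripts. Problem 1 of [1] satisfies $G(c\mathbf1)=(3c-c^2/3)\mathbf1$, but its Jacobian is not symmetric in general. The diagonal system
$$G^{(i)}(x)=3x^{(i)}-(x^{(i)})^2/3,\qquad i=1,\dots,n,\tag{15}$$
has the same values on the line $\mathbb R\mathbf1$ and satisfies Assumption 1.

**Theorem 2.** *Apply Algorithm 1 with $\eta_k^{2*}$ and the constants (7) to (15), or to Problem 1 of [1]. Start from $x_0=c\mathbf1$ with $4.56\le c\le4.58$. Then $\|G_k\|>0.98\|G_0\|$ for all $k$, and the iterates converge to a point where $\nabla g\ne0$.*

**Proof.** Substitute $x=4.5(1-\xi)\mathbf1$. By homogeneity, the algorithm becomes the scalar algorithm for $G(\xi)=\frac32(\xi^2-1)$, with $\xi_0\in[-0.0178,-0.0133]$. For this problem,
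$$g(\xi)=\tfrac98(1-\xi^2)^2,\qquad p_k=g'(\xi_k)+3t_{k-1}g(\xi_k).$$
On $I=[-0.135,-0.1]$ we have
$$1.08\le g\le1.11,\qquad0.44\le g'\le0.6,\qquad-4.4\le g''\le-4.25.$$
In one variable, (8) reads
$$h_k^2\eta_k^N=y_kh_k-(1-s_k/y_k)p_k^2.\tag{16}$$
In particular, $\eta_k^N<0$ whenever $y_kh_k<0$. If $\eta_k^N<0$, the cap is inactive and (9) gives $h_{k+1}=-p_{k+1}s_k/y_k$.

*The first step.* We have $p_0\in[0.093,0.114]$ and $\xi_0-p_0\in[-0.132,-0.106]$. Since $g(\xi_0)\ge1.124$, the step $t_0=1$ is accepted. Then $p_1\ge3.68$ and $y_0h_0<0$. Hence $h_1=p_0p_1/(p_1-p_0)\in[0.09,0.12]$.

Put $m_k=10^4+k$. Call an index $k\ge1$

* *long* if $0.09\le h_k\le0.16$ and $t_{k-1}\ge13.6/m_k$;
* *short* if $k\ge2$ and $0<|h_k|\le0.04/m_k$.

Index $1$ is long. We prove by induction that every $k\ge1$ is long or short and satisfies $|s_k|\le6/m_k^2$. These bounds sum to less than $0.0006$, so they keep $\xi_k$ in $I$, at distance at least $0.002$ from its ends. Write $m=m_k$.

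*Step size at a long index.* The function $g$ is concave on $[-0.135,0.06]$, and $g(\xi_k+0.16)\ge g(0.06)>1.116$. Hence $g(\xi_k+\sigma)-g(\xi_k)\ge0.03\sigma$ for $0\le\sigma\le0.16$. By (6), $s_k\le37/m^2$, so the step stays in $I$. Using $g'\ge0.44$ now gives $s_k\le2.6/m^2$ and $t_k\le0.003/m$.

*Step size at a short index.* All trial points lie in $I$. With $T=tm$, condition (6) has the form
$$\vartheta T+10^{-4}\bigl(2+h_k^2/g(\xi_k)\bigr)T^2\le1,\qquad|\vartheta|\le0.0223.$$
It holds for $T\le34$ and fails for $T\ge150$. Thus $13.6/m<t_k<150/m$ and $|s_k|\le6/m^2$.

*The next direction.* At either kind of index, $t_k\le0.015$. Therefore $0.44\le p_{k+1}\le0.65$, and the mean value theorem gives
$$y_k=-b_ks_k+3g(\xi_k)(t_k-t_{k-1}),\qquad4.2\le b_k\le4.4.$$

CASE I: $k$ is long. Then $y_k\le-44/m$, so $y_kh_k<0$ and $0<h_{k+1}\le0.0385/m$. Index $k+1$ is short.

CASE II: $k$ is short and $t_k\ne t_{k-1}$. Both step sizes are powers of $0.4$, so $|t_k-t_{k-1}|\ge0.6t_k$ and $|y_k|\ge1.9t_k$. Also $|y_k|\le0.21$, $|h_k|\le4\cdot10^{-6}$ and $p_k\ge0.44$, so (16) is negative. Hence $0<|h_{k+1}|\le0.35|h_k|$, and index $k+1$ is short.

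CASE III: $k$ is short and $t_k=t_{k-1}$. Then $y_k=-b_ks_k$, so $y_kh_k<0$ and $h_{k+1}=p_{k+1}/b_k\in[0.1,0.155]$. Index $k+1$ is long.

This completes the induction. The iterates converge in $I$, where $g'\ge0.44$ and $1-\xi^2>0.98$. □

Since $\eta_k^N<0$ throughout this run, no other nonnegative upper cap would change it.

### 4.2. Stable Failure beyond the Threshold

The run in Theorem 2 stays on a line, and the Jacobian of (15) is singular at some points. The next example needs neither feature.

**Theorem 3.** *Let $n\ge1$, and fix admissible constants with $\inf_k\phi_{k+1}/\phi_k>0$, for example (7). Use either $\mathrm A(\lambda,\Lambda)$ with $\lambda>0$ or $\mathrm R(\lambda,\Lambda)$ with $\lambda>1$. Then there are a $C^\infty$ map $G:\mathbb R^n\to\mathbb R^n$, a nonempty open set $U$ and a closed ball $B$ with the following properties.*

*(i) The Jacobian of $G$ is symmetric, bounded, Lipschitz continuous and uniformly positive definite on $\mathbb R^n$.*

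*(ii) For every $x_0\in U$, Algorithm 1 converges to a nonstationary point of the merit function. This holds for $G$, and for every $C^3$ map with symmetric Jacobian that is sufficiently close to $G$ in $C^3(B)$.*

The idea is that Perry's parameter preserves a narrow cone of uphill directions of negative curvature. Along these directions, (6) accepts only steps of summable length.

Fix $\lambda_0\in(1,3/2]$, with $\lambda_0\le\lambda$ in the relative case, and put $\gamma=(1+\lambda_0)/2$. Choose $\delta\in(0,1/20]$ such that
$$\lambda_0(1-4\delta)/(1+2\delta)>\gamma.$$
Set $\epsilon=\delta^2/4$, $r=\delta/2$ and $u=(1,0,\dots,0)^T$, and let
$$\Omega=\{x:\|x\|\le r,\ x^{(1)}\ge0\},\qquad E=\{w:\|w\|=1,\ \|w-u\|\le2\delta\}.$$
On $\Omega$ define
$$F_0(x)=\bigl(f(x^{(1)}),x^{(2)},\dots,x^{(n)}\bigr),\qquad f(\xi)=\sqrt{2(1+\xi-\epsilon e^\xi)}.$$

For a map $F$, write $v=\frac12\|F\|^2$ and $\kappa(x,w)=-w^T\nabla^2v(x)w$. For $F_0$ and a unit vector $w$,
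$$\kappa(x,w)=\epsilon e^{x^{(1)}}(w^{(1)})^2-\bigl(1-(w^{(1)})^2\bigr).$$
Hence $F_0$ has the following properties on $\Omega\times E$:

* (P1) $1/2<v<2$, $F^{(1)}>0$ and $\|\nabla v-u\|<\delta$;
* (P2) $\kappa(x,w)<0$ whenever $\|w-u\|\ge\delta$;
* (P3) $\nabla^3v(x)[w,w,w]<0$.

By compactness, these properties hold throughout a bounded $C^3(\Omega)$-neighbourhood $\mathcal N$ of $F_0$.

We apply the algorithm to $G=\mu F$, where $0<\mu\le1$, the Jacobian of $F$ is symmetric, and $F|_\Omega\in\mathcal N$. Write
$$p_k=\mu^2\hat p_k,\quad y_k=\mu^2\hat y_k,\quad w_k=\frac{h_k}{\|h_k\|},\quad\kappa_k=\kappa(x_k,w_k),\quad\rho_k=\min\{\phi_k,\mu\sqrt{\phi_k}\}.$$
In this subsection, constants $C$ are independent of $k$, $\mu$ and $F$. We have $\rho_k\le C\rho_{k+1}$. By dominated convergence, $\sum_k\rho_k\to0$ as $\mu\to0$.

**Lemma 2.** *For all sufficiently small $\mu$, uniformly in $F$, the following holds. Suppose that $\|x_1\|<r/4$ and that the conditions*
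$$x_k\in\Omega,\quad\|x_k\|<\frac r2,\quad w_k\in E,\quad\kappa_k\|h_k\|>\frac14,\quad\|\hat p_k-\nabla v(x_k)\|<\sqrt\mu\,\kappa_k\rho_k\tag{17}$$
*hold for $k=1$. Then they hold for all $k\ge1$, and $x_k$ converges to a point of $\Omega$.*

**Proof.** Assume (17) up to index $k$. Since $\kappa_k\le C$, we have $\|h_k\|\ge1/C$.

*Step length.* In terms of $\sigma=t\|h_k\|$, condition (6) is
$$v(x_k+\sigma w_k)-v(x_k)+\Bigl(\frac{2\zeta_1v(x_k)}{\|h_k\|^2}+\frac{\zeta_2}{\mu^2}\Bigr)\sigma^2\le\phi_kv(x_k).$$
Since $v\ge0$ everywhere, an accepted step has $\sigma\le C\mu$. Thus $t=1$ is rejected, and the accepted segment lies in $\Omega$. There the slope of $v$ along $w_k$ lies in $[1/2,2]$. Acceptance therefore implies $\sigma\le C\rho_k$, while every $\sigma\le\rho_k/C$ is accepted. Consequently $\sigma_k=\|s_k\|$ satisfies
$$\rho_k/C\le\sigma_k\le C\rho_k.\tag{18}$$
In particular, $x_{k+1}\in\Omega$ and $\|x_{k+1}\|<r/4+C\sum_j\rho_j<r/2$.

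*Observed curvature.* Since $F^{(1)}>0$, the segment used to compute $p_{k+1}$ lies in $\Omega$. Hence
$$\|\hat p_{k+1}-\nabla v(x_{k+1})\|\le C\mu t_k\le C\mu\kappa_k\rho_k.\tag{19}$$
By (P3), $\kappa(\cdot,w_k)$ increases along the step from $\kappa_k$ to $\kappa'=\kappa(x_{k+1},w_k)$. By (17)–(19), the number $q=-w_k^T\hat y_k/\sigma_k$ differs from the mean of this curvature by at most $C\sqrt\mu\,\kappa_k$. Thus $0<q\le2\kappa'$. The same estimates give $\|\hat y_k\|\le C\sigma_k\le C\mu$, and show that $\hat p_k$ and $\hat p_{k+1}$ are within $2\delta$ of $u$.

*The CG parameter.* We have $\hat p_{k+1}^Tw_k\ge1-4\delta\ge0.8$. By (9),
$$\beta_k(\eta_k^N)\|h_k\|=\frac{\hat p_{k+1}^T(w_k-\mu^2\hat y_k/\sigma_k)}q\ge\frac3{8\kappa'}.$$
For $\bar\eta=-\lambda_0\|p_k\|/\|h_k\|$, formula (3) gives
$$\beta_k(\bar\eta)\ge\lambda_0\frac{1-4\delta}{1+2\delta}-C\mu\ge\gamma.$$
The lower end of the safeguard interval is at most $\bar\eta$. In the absolute case this holds because $|\bar\eta|\le C\mu^2<\lambda$. Hence $\eta_k\le\max\{\eta_k^N,\bar\eta\}$. The function $\beta_k(\cdot)$ is decreasing because $p_{k+1}^Th_k>0$. Therefore
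$$R:=\beta_k\|h_k\|\ge\min\Bigl\{\frac3{8\kappa'},\frac\gamma{4\kappa_k}\Bigr\}\ge\frac\gamma{4\kappa'}.$$

*The next direction.* From $h_{k+1}=Rw_k-\mu^2\hat p_{k+1}$ we obtain
$$\|w_{k+1}-w_k\|\le C\mu^2\kappa',\qquad\kappa_{k+1}\ge(1-C\mu^2)\kappa',\qquad\|h_{k+1}\|\ge(1-C\mu^2)R.$$
Since $\gamma>1$, it follows that $\kappa_{k+1}\|h_{k+1}\|>1/4$. By (P2), $\|w_k-u\|<\delta$, so $w_{k+1}\in E$. Finally, (19) is at most $C\mu\kappa_{k+1}\rho_{k+1}$, which is less than $\sqrt\mu\,\kappa_{k+1}\rho_{k+1}$.

This proves (17) at index $k+1$. The iterates converge by (18). □

**Proof of Theorem 3.** Fix $\mu$ as in Lemma 2. It remains to reach (17) from the prescribed direction $h_0=-p_0$.

Choose a power $\tau<1$ of $a$ so small that $2\zeta_1\tau^2/a<1$ and $C\mu\tau<\sqrt\mu\,\epsilon\rho_1$, where $C$ is the first constant in (19). Define $A>0$ by
$$\tfrac12A^2(1+\phi_0-2\zeta_1\tau^2/a)=1-\epsilon.$$
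For a small $d>0$, extend $f$ from $[0,r]$ to a smooth function on $\mathbb R$ that has $f'>0$, is affine for large $\xi$, and satisfies
$$f(\xi)=-A+\frac{2d}{\tau\mu^2A}(\xi+d)\qquad(\xi\le-d).$$
This is possible because $-A<f(0)$. It extends $F_0$ to $\mathbb R^n$, and $G=\mu F_0$ satisfies (i).

Take $x_0=-du$. Then (5) gives $h_0=(2d/\tau)u$. For $\tau\le t\le1$, the trial points lie in $\Omega$ and tend to $0$ as $d\to0$. Condition (6) reads
$$v(x_0+th_0)+\zeta_2t^2\|h_0\|^2/\mu^2\le\tfrac12A^2(1+\phi_0-2\zeta_1t^2).$$
Its left side tends to $1-\epsilon$. For small $d$, it therefore holds strictly at $t=\tau$ and fails at every larger trial step. Thus $t_0=\tau$ and $x_1=du$.

The vector $p_1$ is a positive multiple of $u$, with norm at least $\mu^2/2$. Formulas (2) and (3) give
$$h_1=\bigl(\|p_1\|/\|p_0\|-\eta_0\bigr)p_1.$$
Both safeguards have $\eta_0\le\Lambda$, so $w_1=u$ for small $d$, and $\|h_1\|\to\infty$ as $d\to0$. Also $\kappa_1\ge\epsilon$. By the choice of $\tau$, the hypotheses of Lemma 2 hold for small $d$. Fix such a $d$.

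The point $x_1$ is interior to $\Omega$, all line search decisions at $k=0$ are strict, and the denominators in $\eta_0^N$ are nonzero. Hence $t_0$ is locally constant, and $(x_1,p_1,h_1)$ depends continuously on $x_0$ and on the map. Let $B$ contain $\Omega$, $x_0$ and $x_0+t_{-1}G_0$ in its interior. The hypotheses of Lemma 2 then persist for all nearby starting points and all perturbations allowed in (ii). By (P1), the limit is nonstationary. □

### 4.3. Failure of Nonnegative Truncation

The preceding examples use negative values of $\eta_k$. Excluding them does not restore the theorem.

**Theorem 4.** *Let $0<\Lambda<\infty$, $\zeta_1,\zeta_2,t_{-1}>0$ and $a\in(0,1)$. There are a positive summable sequence $\{\phi_k\}$, a map $G:\mathbb R^3\to\mathbb R^3$ and a starting point satisfying Assumption 1 for which Algorithm 1 with $\mathrm A(0,\Lambda)$ gives $\|\nabla g(x_k)\|\to1$.*

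**Proof.** Let $b=a/4$, let $\epsilon>0$ be small, and put $N=\max\{4/\Lambda,\,8/(\epsilon b^2)\}$. Constants in $O(\cdot)$ depend only on $a$.

*Directions.* We first construct planar vectors $p_k,h_k$ and step sizes $t_k$ that obey the direction update, with $\|p_k\|=1-\epsilon b^k$ for $k\ge1$. Write
$$D_k=-p_k^Th_k,\qquad E_k=-p_{k+1}^Th_k,\qquad d_k=D_k/\|h_k\|.$$
We will always have $E_k>0$. Since $\eta_k\ge0$ and the norms $\|p_k\|$ increase, it follows that
$$\beta_k\ge\frac{\|p_{k+1}\|(\|p_{k+1}\|-\|p_k\|)+\eta_kE_k}{\|p_k\|^2}>0,\qquad D_{k+1}=\|p_{k+1}\|^2+\beta_kE_k.\tag{20}$$
Moreover $\|h_{k+1}\|\ge\beta_k\|h_k\|$. Hence
$$d_{k+1}\le2E_k/\|h_k\|\quad\text{whenever }D_{k+1}\ge2.\tag{21}$$

Take a small $p_0\ne0$, set $h_0=-p_0$ and $t_0=1$, and choose $p_1$ with $E_0=\epsilon\|h_0\|$. By (20), $D_1\to\infty$ as $p_0\to0$. We take $p_0$ so small that $D_1\ge N^8$ and $\|p_0\|<\epsilon ab/8$.

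For $k\ge1$, let $t_k$ be the power of $a$ with $ab^k<t_k\|h_k\|\le b^k$. Choose $p_{k+1}$ of the prescribed norm, on the same side of $\mathbb Rh_k$ as $p_k$, with $E_k=\omega_kD_k$ for some $\omega_k\in(0,1)$. Then
$$p_{k+1}^Ty_k\ge\frac{\epsilon b^k}2,\qquad\beta_k(\eta_k^N)=\frac{p_{k+1}^Ty_k+t_kE_k}{(1-\omega_k)D_k}.$$
We select $\omega_k$ according to the parity of $k$.

* For odd $k$, we have $\eta_k^N\to+\infty$ as $\omega_k\to1$. Choose $\omega_k\ge1/2$ so that $\eta_k=\Lambda$. Then $D_{k+1}\ge\Lambda D_k^2/4\ge D_k^2/N$.
* For even $k$, choose $\omega_k=b^2/4$. Then $D_{k+1}\ge\epsilon b^{k+2}D_k/8\ge D_k/N^{k+1}$.

If $k$ is odd and $D_k\ge N^{2k+6}$, these bounds give $D_{k+1}\ge N^{4k+11}$ and $D_{k+2}\ge N^{3k+9}$. By induction,
$$\|h_k\|\ge D_k\ge N^{2k+6}\qquad(k\ge1).$$
In particular, $t_k\le b^k/N$. By (21), $d_1\le2\epsilon$, $d_2\le4\epsilon$ and $d_{k+2}\le b^2d_k$. Hence $d_k=O(\epsilon b^k)$.

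The unit directions $w_k=h_k/\|h_k\|$ satisfy $\|w_{k+1}-w_k\|\le2/\|h_{k+1}\|=O(\epsilon b^k)$. Since $\beta_k>0$, the sign of $\det(h_k,p_k)$ is constant for $k\ge1$. Therefore there are orthogonal unit vectors $w,p$ with
$$\|w_k-w\|+\|p_k-p\|=O(\epsilon b^k)\qquad(k\ge1).\tag{22}$$

*Points.* Put $z_k=-\sum_{j\ge k}t_jh_j$. Let $B_k$ be the closed disc with centre $z_k$ and radius $r_k$, where $r_0=\|h_0\|/2$ and $r_k=ab^k/4$ for $k\ge1$. For $j>k\ge1$,
$$\|z_j-z_k\|\ge ab^k-\frac{b^{k+1}}{1-b}\ge\frac23ab^k.$$
Thus $B_1,B_2,\dots$ are disjoint. The disc $B_0$ lies in $B_1$ and in the half-plane $w^T(z-z_1)<0$. It therefore misses every ray $\{z_k+th_k:t\ge0\}$ with $k\ge1$.

*The map.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Put $\chi_0=\chi_1=1$, and $\chi_k(\xi)=\chi(\xi/r_k)$ for $k\ge2$. For $(z,\xi)\in\mathbb R^2\times\mathbb R$, define
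$$f(z,\xi)=\frac1\epsilon+p^Tz+\epsilon\|z\|^2+\sum_{k\ge0}\chi\Bigl(\frac{\|z-z_k\|}{r_k}\Bigr)\chi_k(\xi)\,v_k^T(z-z_k).$$
For $k\ge1$, take $v_k=p_k-p-2\epsilon z_k$, which is $O(\epsilon r_k)$ by (22). Then choose $v_0=O(1)$ so that $\nabla_zf(z_0,0)=p_0$. For small $\epsilon$ and all $k$,
$$f\ge1,\qquad f(z_k,0)\le2/\epsilon,\qquad\nabla_zf(z_k,0)=p_k.$$
Define
$$G=\nabla V,\qquad V(z,\xi)=\xi\sqrt{2f(z,\xi)}+W(\xi),$$
where $W'(\xi)=\max\{0,|\xi|-L\}^3$ and $L=2\max\{1,t_{-1}\}/\sqrt\epsilon$.

For $k\ge2$, the $k$th term of the sum changes $V$ by a smooth function supported in $B_k\times[-r_k,r_k]$. Its derivatives of order $j\le3$ are bounded by a constant, independent of $k$, times $r_k^{3-j}$. These supports are disjoint, so $V$ is $C^2$ with a locally Lipschitz Hessian. Outside a compact set, $\partial_\xi V=\sqrt{2f}+W'$, which tends to infinity with $\|(z,\xi)\|$. Hence Assumption 1 holds.

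*The run.* Put $x_k=(z_k,0)$. We have $G(z,0)=(0,\sqrt{2f(z,0)})$, so $g(z,0)=f(z,0)$. The quotient (5) samples $G$ at $(z_k,\xi_k)$, where
$$\xi_k=t_{k-1}\sqrt{2f(z_k,0)}\le L.$$
For $k\ge2$ we also have $\xi_k\le2b^{k-1}/(N\sqrt\epsilon)<r_k/2$. Thus, for every $k$, the function $f$ is independent of $\xi$ near the sampled segment. The quotient therefore equals $(p_k,0)=\nabla g(x_k)$ exactly. We identify planar vectors with vectors in $\mathbb R^2\times\{0\}$.

It remains to make (6) select $t_k$. Choose $\phi_0$ large enough to accept $t_0=1$. Apart from the term supported in $B_0$, the function $f(\cdot,0)$ has an $O(\epsilon)$-Lipschitz gradient. Hence, for $k\ge1$ and $t\ge t_k$,
$$|g(x_k+th_k)-g(x_k)|\le d_kt\|h_k\|+O(\epsilon)t^2\|h_k\|^2=O(\epsilon)t^2\|h_k\|^2.$$
Put $Z_k=2\zeta_1g(x_k)+\zeta_2\|h_k\|^2$ and $\phi_k=Z_kt_k^2/(a\,g(x_k))$. For $t\ge t_k$, condition (6) becomes
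$$\bigl(1+O(\epsilon/\zeta_2)\bigr)t^2\le t_k^2/a.$$
For small $\epsilon$, this accepts $t_k$ and rejects every $t\ge t_k/a$. The numbers $\phi_k$ are positive and bounded by a constant times $b^{2k}$.

Algorithm 1 therefore generates the points $x_k$, and $\|\nabla g(x_k)\|=\|p_k\|\to1$. □

Call a safeguard *globally convergent* if (4) holds in every dimension, for all admissible constants, whenever Assumption 1 holds. Theorems 1, 3 and 4 give the following classification.

**Corollary 1.** *Let $0\le\lambda\le\infty$ and $0\le\Lambda<\infty$. The safeguard $\mathrm A(\lambda,\Lambda)$ is globally convergent if and only if $\lambda=\Lambda=0$. The safeguard $\mathrm R(\lambda,\Lambda)$ is globally convergent if and only if $\lambda\le1$.*

## 5. Conclusions

The convergence theorem of [1] holds for the first optimal choice and fails for the second. Among the absolute safeguards, only the one that removes the modification altogether restores it. The quantity to control is $\eta_k\|h_k\|/\|p_k\|$. Any finite nonnegative upper bound on it is safe, and the best possible lower bound is exactly $-1$, endpoint included. This safeguard needs no additional evaluation of $G$.

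Theorems 2 and 3 apply to the published constants (7), whereas Theorem 4 chooses its own tolerances $\phi_k$. We have not determined whether $\mathrm A(0,\Lambda)$ can fail for the particular tolerances in (7).
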